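\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}_{L'}(\Theta)}
\newcommand{\cL}{\mathcal{L}_1}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\normf}[1]{\|#1\|_{L_2(\mu)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Finite Mixtures Meet Prefix Tuning:\\ A Short Proof of the Estimation Rates for Non-linear Residual Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
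\maketitle

\begin{abstract}
Prefix tuning with non-linear residual gates can be modeled as a mixture of experts. The main theorem of Le et al.\ (2024) bounds a Voronoi loss between the parameters of this model by the $L_2$ distance between its regression functions. We give a short proof of that bound. Clearing the fitted softmax denominator, rather than the true one, makes the regression error exactly linear in the mixing measure. One compactness argument and one Taylor expansion then suffice, and a union bound gives the estimation rate. The hypothesis has to be amended: we show that the theorem is false under the printed independence condition, which omits the gates and the true regression function, and we restore both. For the three activations of Le et al.\ and entire experts of finite order, we prove that the printed condition implies the amended one outside explicit degenerate cases. Under mild regularity, the two properties that our proof uses are also necessary for the bound.
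\end{abstract}

\section{Introduction}

Prefix tuning \cite{li2021} adapts a frozen Transformer by attaching learnable keys and values to its attention layers. Le et al.\ \cite{le2024} observed that this adds new experts to a pre-trained mixture of experts (MoE), and they proposed the non-linear residual gate (NoRGa) for these experts. Their main result \cite[Theorem~4.3]{le2024} is the inequality
\begin{equation}\label{eq:main}
\normf{g_G-g_{G_*}}\gtrsim \cL(G,G_*)\qquad\text{for all }G\in\cG,
\end{equation}
where $g_G$ is the regression function of a mixing measure $G$ and $\cL$ is a Voronoi loss. It yields the rate $\sqrt{\log(n)/n}$ in that loss for the least squares estimator.

The argument in \cite{le2024} has a local part, a global part and a separate proof of identifiability. The local part splits the error into three sums, performs four Taylor expansions and examines two families of coefficients case by case. The rate also needs bracketing entropy and an empirical process theorem. Much of this work comes from multiplying the error by the denominator of $g_{G_*}$, which leaves the varying function $g_G$ inside the expansion. We multiply by the denominator of $g_G$. What remains is an ordinary finite mixture with a fixed kernel.

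One qualification is needed. The printed hypothesis of \cite[Theorem~4.3]{le2024} is either never satisfied or too weak, depending on how it is read (Appendix~\ref{app:counter}). We therefore prove the full conclusion, for the same model, loss and estimator, under an amended independence condition. We then determine how that condition relates to the printed one.

\textbf{Contributions.} (1) We reduce the model to a finite mixture by an exact identity, and obtain short, self-contained proofs of \eqref{eq:main} and of the rate. The whole argument is Lemma~\ref{lem:linear} and Appendices~\ref{app:regression} and~\ref{app:main}. (2) We give counterexamples to the printed statement, and a class of models on which the printed hypothesis does suffice. (3) We show that, under mild regularity, our argument applies whenever \eqref{eq:main} is true.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, use multi-index notation, and let $\|\cdot\|$ be the Euclidean norm on vectors. Constants in $\gtrsim$ and $\cO$ may depend on the model and on $G_*$, but not on $G$ or $n$. Equality and linear independence of functions of $x$ are understood up to $\mu$-null sets.

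\section{Background and Related Works}

We recall the setting of \cite[Section~4.2]{le2024}, writing $w$ for the weight $\exp(\beta_0)$ and $\beta$ for the slope $\beta_1$.

\textbf{Non-linear residual gating prefix MoE.} Inputs lie in $\mathcal X\subset\RR^D$, where $D=Nd$. Fix an expert function $h(x,\eta)$, an activation $\sigma$ and scalars $\alpha,\tau$. The gate with slope $\beta\in\RR^D$ is
\[
E_\beta(x):=\exp\big(s(\beta^\top x)\big),\qquad s(t):=t+\alpha\sigma(\tau t).
\]
The $N$ pre-trained experts are known, and enter only through
\[
T_0(x):=\sum_{j=1}^N e^{x^\top B_j^0x+c_j^0},\qquad
H_0(x):=\sum_{j=1}^N e^{x^\top B_j^0x+c_j^0}\,h(x,\eta_j^0).
\]
Let $\Theta\subset\RR\times\RR^D\times\RR^q$, and let $\Omega$ be its projection on the coordinates $\omega=(\beta,\eta)$. The class $\cG$ consists of the measures $G=\sum_{i=1}^kw_i\delta_{\omega_i}$ with $1\le k\le L'$ and $(\log w_i,\omega_i)\in\Theta$. Put
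\[
T_G:=T_0+\int E_\beta\dd G,\qquad H_G:=H_0+\int E_\beta\,h(\cdot,\eta)\dd G,\qquad g_G:=H_G/T_G .
\]
The true measure $G_*=\sum_{j=1}^Lw_j^*\delta_{\omega_j^*}\in\cG$ has $L$ distinct atoms. We abbreviate $g_*:=g_{G_*}$, and write $g_0:=H_0/T_0$ for the model without a prompt.

Throughout we keep the regularity used in \cite{le2024}. The set $\mathcal X$ is bounded and $\Theta$ is compact. The functions $\sigma$ and $h(x,\cdot)$ are twice differentiable. The experts are bounded and Lipschitz in $\eta$, uniformly in $x$.

\textbf{Least squares estimation.} We observe i.i.d.\ pairs $(X_i,Y_i)$, $i\in[n]$, where $X_i\sim\mu$, $Y_i=g_*(X_i)+\varepsilon_i$ and $\varepsilon_i\mid X_i\sim\mathcal N(0,\nu^2)$. The estimator $\widehat G_n$ minimizes $\sum_i(Y_i-g_G(X_i))^2$ over $\cG$.

\textbf{Voronoi loss.} Following \cite{manole2022}, let $\cV_j$ be the set of indices $i$ for which $\omega_j^*$ is a nearest true atom to $\omega_i$. The loss is
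\begin{align*}
\cL(G,G_*):=\sum_{j=1}^L\Big|\sum_{i\in\cV_j}w_i-w_j^*\Big|
&+\sum_{j:|\cV_j|=1}\sum_{i\in\cV_j}w_i\big(\|\beta_i-\beta_j^*\|+\|\eta_i-\eta_j^*\|\big)\\
&+\sum_{j:|\cV_j|>1}\sum_{i\in\cV_j}w_i\|\omega_i-\omega_j^*\|^2 .
\end{align*}

\textbf{Algebraic independence.} Let $\rho_0:=1$, $\rho_1:=s'$ and $\rho_2:=(s')^2+s''$, so that $\partial_\beta^\kappa E_\beta=x^\kappa\rho_{|\kappa|}(\beta^\top x)E_\beta$ for $|\kappa|\le2$. Definition~4.2 of \cite{le2024}, which is written for $\alpha=\tau=1$, asks that the functions
\begin{equation}\label{eq:printed}
x^\kappa\rho_{|\kappa|}(\beta_i^\top x)\,\partial_\eta^\gamma h(x,\eta_i),\qquad i\in[k],\quad |\kappa|+|\gamma|\le2,
\end{equation}
be linearly independent for all distinct pairs $(\beta_i,\eta_i)$. Two pairs with the same $\eta$ both contribute $h(\cdot,\eta)$, so this never holds if repetitions count. We call $h$ and $\sigma$ \emph{algebraically independent} if the family \eqref{eq:printed} is independent whenever the $\eta_i$ are distinct, which is the convention of \cite{nguyen2024}. Our counterexamples also cover the reading in which the pairs are distinct and repeated functions are listed once.

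\textbf{Inverse bounds for mixtures.} Deriving parameter rates from the independence of a kernel and its first two derivatives goes back to Chen \cite{chen1995}. The normalize-and-take-limits argument that we use is standard in that literature \cite{nguyen2013,ho2016}. We take from Gassiat and van Handel \cite{gassiat2014} the idea of measuring a mixture by its local moments of orders zero, one and two. Sign-constrained independence conditions, like the one in Proposition~\ref{prop:exact}, appear in \cite{rousseau2011,gassiat2014}.

For softmax MoE regression, the closest works besides \cite{le2024} are those of Nguyen, Ho and Rinaldo \cite{nguyen2024,nguyen2025}, which also expand products of gates and experts. Zhang and Zhang \cite{zhang2026} refuted related bounds for Gaussian MoE by replicating experts, and our first counterexample is of the same kind. Yan et al.\ \cite{yan2025} study the harm done when a prompt overlaps with the pre-trained model, which is the mechanism of our second.

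\section{Connection between Prefix MoE and Finite Mixtures}\label{sec:connection}

Center each expert at the true regression function and multiply it by its gate:
\[
K(x,\omega):=E_\beta(x)\,\big(h(x,\eta)-g_*(x)\big),\qquad \omega=(\beta,\eta).
\]
This kernel does not depend on $G$. The usual linearization of a ratio gives the following identity.

\begin{lemma}\label{lem:linear}
For every $G$ and every $x$,
\[
T_G(x)\,\big(g_G(x)-g_*(x)\big)=\int K(x,\omega)\dd(G-G_*)(\omega).
\]
\end{lemma}
\begin{proof}
We have $T_G(g_G-g_*)=H_G-g_*T_G=H_0-g_*T_0+\int K\dd G$. Subtract the same equation for $G=G_*$, whose left side is zero.
\end{proof}

\textbf{Insufficiency of algebraic independence.} The lemma shows that the functions to be told apart are $K$ and its derivatives. They contain $E_\beta$ and $g_*$, and neither appears in \eqref{eq:printed}. This is where the proof in \cite[Appendix~B.2]{le2024} has a gap. Its Step~3 treats the functions
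\begin{equation}\label{eq:used}
\partial_\beta^\kappa E_{\beta_j^*}\cdot\partial_\eta^\gamma h(\cdot,\eta_j^*)\qquad\text{and}\qquad \partial_\beta^\kappa E_{\beta_j^*}\cdot g_*
\end{equation}
as linearly independent on the strength of \eqref{eq:printed}. Its identifiability argument likewise applies the independence of the experts to coefficients that depend on $x$. Appendix~\ref{app:counter} shows that the gap cannot be closed without changing the hypothesis.

\section{Kernel Independence Meets Non-linear Residual Gates}

We state the rates in Section~\ref{sec:rates} and examine their hypothesis in Section~\ref{sec:scope}.

\subsection{Estimation Rates}\label{sec:rates}

The first result is \cite[Theorem~4.1]{le2024}. It needs no independence condition.

\begin{theorem}[Regression rate]\label{thm:regression}
The least squares estimator satisfies $\normf{g_{\widehat G_n}-g_*}=\cO_P(\sqrt{\log(n)/n})$.
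\end{theorem}

Appendix~\ref{app:regression} gives an elementary proof. To pass to the parameters, we impose the classical strong identifiability condition on $K$.

\begin{definition}[Kernel independence]\label{def:kernel}
The model is \emph{kernel independent} if, for every finite set $S\subset\Omega\setminus\{\omega_1^*,\dots,\omega_L^*\}$, the following functions are linearly independent:
\[
\partial_\omega^\gamma K(\cdot,\omega_j^*)\quad(j\in[L],\ |\gamma|\le2),\qquad K(\cdot,\omega)\quad(\omega\in S).
\]
\end{definition}

At the true atoms this follows from the independence of \eqref{eq:used}. Indeed, each derivative of $K$ is a different function of the first kind in \eqref{eq:used}, minus at most one function of the second kind. The points of $S$ account for identifiability.

\begin{theorem}[Parameter rate]\label{thm:main}
If the model is kernel independent, then
\[
\normf{g_G-g_*}\gtrsim\cL(G,G_*)\qquad\text{for all }G\in\cG .
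\]
Consequently $\cL(\widehat G_n,G_*)=\cO_P(\sqrt{\log(n)/n})$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since the weights are bounded away from zero, the theorem has the consequences drawn in \cite{le2024}: (i) an atom that is alone in its cell converges at rate $(\log(n)/n)^{1/2}$; (ii) atoms that share a cell converge at rate $(\log(n)/n)^{1/4}$; (iii) the experts, being Lipschitz in $\eta$, inherit these rates uniformly in $x$.

\subsection{Scope of the Hypothesis}\label{sec:scope}

Neither result of this subsection is used to prove Theorem~\ref{thm:main}. The first recovers the theorem under algebraic independence for the three activations of \cite{le2024}. An entire function $A$ on $\CC^D$ has \emph{finite order} if
\begin{equation}\label{eq:order}
|A(z)|\le\exp\big(C(1+\|z\|)^r\big)
\end{equation}
for some constants $C$ and $r$.

\begin{proposition}\label{prop:bridge}
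Let $\mu$ have a Lebesgue density, let $\sigma$ be $\tanh$, $\mathrm{sigmoid}$ or $\mathrm{GELU}$, and let $\alpha\tau\ne0$. Suppose that each $\partial_\eta^\gamma h(\cdot,\eta)$, $|\gamma|\le2$, extends to an entire function of finite order. Suppose also that
\begin{enumerate}
\item[(i)] no slope in $\Omega$ is zero and, for $\mathrm{GELU}$, no two slopes in $\Omega$ are opposite;
\item[(ii)] the prompt changes the model, that is, $g_*\ne g_0$.
\end{enumerate}
Then algebraic independence implies kernel independence, and hence the conclusions of Theorem~\ref{thm:main}.
\end{proposition}

The proof is in Appendix~\ref{app:bridge}. Appendix~\ref{app:counter} exhibits a pair $(h,\tanh)$ to which the proposition applies, and shows that neither (i) nor (ii) can be deleted.

The second result isolates what the proof of Theorem~\ref{thm:main} uses. For a tuple $u=(a_j,b_j,C_j)_{j\in[L]}$ of scalars, vectors and symmetric matrices, define
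\begin{equation}\label{eq:Lambda}
\Lambda u:=\sum_{j=1}^L\Big[a_jK(\cdot,\omega_j^*)+b_j^\top\nabla_\omega K(\cdot,\omega_j^*)+\tfrac12\tr\big(C_j\nabla_\omega^2K(\cdot,\omega_j^*)\big)\Big].
\end{equation}

\begin{proposition}\label{prop:exact}
The bound \eqref{eq:main} follows from these two consequences of kernel independence:
\begin{enumerate}
\item[(a)] if $G\in\cG$ and $g_G=g_*$, then $G=G_*$;
\item[(b)] if $\Lambda u=0$, every $C_j$ is positive semidefinite and $\sum_j\rank C_j\le L'-L$, then $u=0$.
\end{enumerate}
Conversely, suppose that $K$ and its first two $\omega$-derivatives are bounded, uniformly in $x$, near the true atoms. Suppose also that $(\log(w_j^*/k),\omega_j^*)$ is interior to $\Theta$ for all $j\in[L]$ and $k\in[L'-L+1]$. Then \eqref{eq:main} implies (a) and (b).
\end{proposition}

The proof is in Appendix~\ref{app:exact}. Under these regularity conditions, therefore, no other repair of the hypothesis can give \eqref{eq:main} in a case that our argument misses.

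\section{Conclusion}

Once the fitted denominator is cleared, the NoRGa regression error is a signed finite mixture with a fixed kernel. Its local moments dominate both the Voronoi loss and the Taylor remainder, and the parameter bound follows. The independence hypothesis must be placed on that kernel, because no satisfiable condition on the expert and the activation alone works for every pre-trained model. Simple criteria for kernel independence beyond Proposition~\ref{prop:bridge}, in particular for non-analytic experts, are left open.

\newpage
\appendix
\begin{center}
\textbf{\Large Supplement to ``Finite Mixtures Meet Prefix Tuning''}
\end{center}

Appendix~\ref{app:counter} contains the counterexamples and Appendix~\ref{app:proofs} the proofs. Appendix~\ref{app:exp} proves a classical lemma on exponentials. Appendices~\ref{app:regression} and~\ref{app:main} do not depend on the rest of this supplement.

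\section{Insufficiency of Algebraic Independence}\label{app:counter}

\begin{proposition}\label{prop:counter}
(1) For every $h$, $\sigma$ and $G_*$, the bound \eqref{eq:main} fails for some pre-trained model and some $\Theta$, with $L'=L+1$.

(2) There is an algebraically independent pair $(h,\tanh)$ for which both \eqref{eq:main} and the parameter rate fail, although the slopes are non-zero, the pre-trained scores are non-constant attention scores, and the true and pre-trained experts are all distinct.
\end{proposition}

\begin{proof}
(1) Take $N=1$, $B_1^0=0$ and $c_1^0=s(0)$, so that the pre-trained gate equals the gate with slope zero. Let $G=2G_*+\delta_{(0,\eta_1^0)}$, and let $\Theta$ contain the parameters of $G$ and $G_*$. Then $T_G=2T_{G_*}$ and $H_G=2H_{G_*}$. Hence $g_G=g_*$, while $\cL(G,G_*)>0$.

(2) Take $N=2$, $d=1$, $\alpha=\tau=1$ and $\mu$ uniform on $[-1,1]^2$. Let the pre-trained scores be $x_1^2$ and $x_1x_2$, let $\eta_1^0=1$ and $\eta_2^0=-1$, and put
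\[
h(x,\eta):=\exp\big(\eta(x_1x_2-x_1^2)+x_1^3\sin2\pi\eta+x_2^3\cos2\pi\eta\big),\qquad\eta\in\RR.
\]
Then $H_0=e^{x_2^3}(e^{x_1x_2}+e^{x_1^2})=h(\cdot,0)\,T_0$. So all the measures $\delta_{(\beta,0)}$ have the same regression function $h(\cdot,0)$. If two of them are admissible, then \eqref{eq:main} fails, and no estimator is consistent at both.

It remains to verify algebraic independence. We prove more: for any distinct pairs $(\beta_i,\eta_i)$, the functions \eqref{eq:printed} are independent once repetitions are removed. The only repetitions come from equal values of $\eta$, because $\rho_0$ is constant and $\rho_1$ is even.

For $\eta\ne\eta'$, the polynomial $\log h(\cdot,\eta)-\log h(\cdot,\eta')$ has degree at least two. By Lemma~\ref{lem:exp} with $r=1$, a linear relation therefore splits according to the value of $\eta$. Fix $\eta$ and divide by $h(\cdot,\eta)$. The polynomial $p:=\partial_\eta\log h$ has degree exactly three. Each function \eqref{eq:printed} becomes $\rho_{|\kappa|}(\beta^\top x)$ times one of
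\[
1,\qquad x_a,\qquad x_ax_b\ \ (a\le b),\qquad p,\qquad x_ap,\qquad p^2+\partial_\eta p .
\]
These polynomials are linearly independent: the six groups have degrees $0,1,2,3,4,6$, and the leading forms within each group are independent. The slope $\beta=0$ contributes the non-zero constants $\rho_1(0)=2$ and $\rho_2(0)=4$. So it suffices to show that the functions
\[
1,\qquad \rho_1(\beta^\top x)\ \ (\text{one for each pair }\pm\beta\ne0),\qquad \rho_2(\beta^\top x)\ \ (\beta\ne0)
\]
satisfy no non-trivial linear relation with polynomial coefficients.

Continue such a relation to $\CC^2$, and let $\beta$ be a longest slope occurring in it. For every large prime $m$, the hyperplane $\beta^\top x=\mathrm{i}\pi m/2$ consists of poles of $\tanh(\beta^\top x)$. At a generic point of it, the terms with slopes other than $\pm\beta$ are regular. This is clear for non-parallel slopes. For a slope $\theta\beta$ with $0<|\theta|<1$, it holds because $\theta m$ is not an integer.

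Since $\rho_2(\pm t)=\rho_1(t)^2\pm\tanh''(t)$, the terms with slopes $\pm\beta$ form a combination of $\rho_1^2$, $\tanh''$ and $\rho_1$. These have poles of orders $4$, $3$ and $2$. Taken in that order, each of their polynomial coefficients vanishes on infinitely many parallel hyperplanes, and so is zero. Thus $\beta$ does not occur in the relation, a contradiction.
\end{proof}

Example (2) meets every assumption of Proposition~\ref{prop:bridge} except (ii). Example (1), with the same pair $(h,\tanh)$, the same $\mu$, $d=2$, $L=1$ and $\eta_1^*\ne\eta_1^0$, meets every assumption except (i). In both examples the last weight of each measure can be taken equal to one, so the normalization invoked in \cite[Appendix~B.2]{le2024} does not exclude them.

\section{Proof of Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:regression}}\label{app:regression}

We use the standard combination of an exponential moment and a finite net; compare \cite{barron1991,gyorfi2002}.

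The functions $f=g_G-g_*$ are bounded by a constant $M$. For a fixed number of atoms they are Lipschitz in the parameters, uniformly in $x$, because the scores, the softmax map and the bounded experts are Lipschitz. Since $\Theta$ is compact, their class contains a $1/n$-net $\mathcal F_n$ for the supremum norm with $\log|\mathcal F_n|=\cO(\log n)$.

Let
\[
Z(f):=\sum_{i=1}^n\big(2\varepsilon_if(X_i)-f(X_i)^2\big).
\]
This is the decrease in the sum of squares when $g_*$ is replaced by $g_*+f$. Hence $Z(\hat f)\ge0$ for $\hat f:=g_{\widehat G_n}-g_*$. Fix $\lambda>0$ with $4\lambda\nu^2\le1$ and $\lambda M^2\le2$. Integrating out the Gaussian noise, and using $e^{-t}\le1-t/2$ on $[0,1]$, we get
\[
\EE\,e^{\lambda(2\varepsilon f(X)-f(X)^2)}=\EE\,e^{(2\lambda^2\nu^2-\lambda)f(X)^2}\le\EE\,e^{-\lambda f(X)^2/2}\le e^{-\lambda\normf{f}^2/4}.
\]
So $W:=\max_{f\in\mathcal F_n}\big(Z(f)+\frac n4\normf{f}^2\big)$ satisfies $\EE\,e^{\lambda W}\le|\mathcal F_n|$. Markov's inequality gives $\max(W,0)=\cO_P(\log n)$. For $f\in\mathcal F_n$ within $1/n$ of $\hat f$,
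\[
\frac n4\normf{f}^2\le W+Z(\hat f)-Z(f)\le \max(W,0)+\frac2n\sum_{i=1}^n(|\varepsilon_i|+M)=\cO_P(\log n).
\]
Since $\normf{\hat f}\le\normf{f}+1/n$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Suppose that the bound fails. Then there are $G_n=\sum_iw_i^n\delta_{\omega_i^n}\in\cG$ with $\ell_n:=\cL(G_n,G_*)>0$ and $\normf{g_{G_n}-g_*}/\ell_n\to0$. Pass to a subsequence along which the number of atoms is constant, all parameters converge in $\Theta$, and $(g_{G_n}-g_*)/\ell_n\to0$ almost everywhere. For each $x$ the sequence $T_{G_n}(x)$ is bounded, so Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:small}
\int K(x,\omega)\dd(G_n-G_*)(\omega)=o(\ell_n)\qquad\text{for almost every }x.
\end{equation}

\textbf{Step 1 - The atoms converge.} Since $\ell_n$ is bounded, the limit $G_\infty$ of $G_n$ satisfies $\int K\dd(G_\infty-G_*)=0$. Kernel independence gives $G_\infty=G_*$. The weights are bounded away from zero, so each $\omega_i^n$ tends to a true atom. For large $n$ the cells are therefore $\cV_j=\{i:\omega_i^n\to\omega_j^*\}$.

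\textbf{Step 2 - The moments dominate the loss.} For $i\in\cV_j$ put $\Delta_i^n:=\omega_i^n-\omega_j^*$. Let $u_n$ be the tuple of local moments
\[
a_j^n:=\sum_{i\in\cV_j}w_i^n-w_j^*,\qquad
b_j^n:=\sum_{i\in\cV_j}w_i^n\Delta_i^n,\qquad
C_j^n:=\sum_{i\in\cV_j}w_i^n\Delta_i^n(\Delta_i^n)^\top .
\]
We measure tuples by $\|u\|:=\sum_j(|a_j|+\|b_j\|+\|C_j\|_{\mathrm{tr}})$, where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. Thus $\|C_j^n\|_{\mathrm{tr}}=\sum_{i\in\cV_j}w_i^n\|\Delta_i^n\|^2$. A cell with one atom contributes at most $|a_j^n|+2\|b_j^n\|$ to $\ell_n$. A larger cell contributes exactly $|a_j^n|+\|C_j^n\|_{\mathrm{tr}}$. Hence $0<\ell_n\le2\|u_n\|$.

\textbf{Step 3 - Taylor expansion.} Fix $x$ and expand $K(x,\cdot)$ to second order at the true atoms. With $\Lambda$ as in \eqref{eq:Lambda},
\begin{equation}\label{eq:taylor}
\int K(x,\omega)\dd(G_n-G_*)(\omega)=\Lambda u_n(x)+o\Big(\sum_iw_i^n\|\Delta_i^n\|^2\Big)=\Lambda u_n(x)+o(\|u_n\|).
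\end{equation}
By \eqref{eq:small} and Step~2, $\Lambda(u_n/\|u_n\|)\to0$ almost everywhere. Any limit point $u$ of $u_n/\|u_n\|$ then has $\|u\|=1$ and $\Lambda u=0$, which contradicts kernel independence.

This proves the bound. Applying it to $\widehat G_n$ and using Theorem~\ref{thm:regression} gives the rate. \qed

\subsection{Proof of Proposition~\ref{prop:bridge}}\label{app:bridge}

\textbf{Step 1 - Separating the gates.} Let $\beta,\beta',\beta''$ be slopes in $\Omega$. We claim that neither of the functions
\[
s(\beta^\top x)-s(\beta'^\top x)\quad(\text{when }\beta\ne\beta'),\qquad s(\beta^\top x)-s(\beta'^\top x)-s(\beta''^\top x)
\]
is a polynomial. The Taylor coefficient of $s$ of degree $k\ge2$ is non-zero for infinitely many $k$. For $\tanh$ and $\mathrm{sigmoid}$ these $k$ are odd.

If the first function were a polynomial, then $(\beta^\top x)^k=(\beta'^\top x)^k$ for all large such $k$. This forces $\beta=\beta'$, or $\beta=\pm\beta'$ for $\mathrm{GELU}$, and both are excluded.

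If the second were a polynomial, a generic $x$ would give non-zero reals with $a^k-b^k-c^k=0$ for infinitely many $k$. Scale them so that the largest modulus is one. The terms of modulus one sum to an integer, and the others tend to zero. For large $k$ that integer must vanish, so exactly two terms have modulus one and they cancel. The third term is then zero, a contradiction.

\textbf{Step 2 - Removing $g_*$.} Take a linear relation among the functions of Definition~\ref{def:kernel}, and group its terms by slope. Since $K=E_\beta h-g_*E_\beta$, it reads
\[
P=g_*Q,\qquad P=\sum_\beta P_\beta E_\beta,\qquad Q=\sum_\beta Q_\beta E_\beta .
\]
Here $P_\beta$ is a combination of the functions \eqref{eq:printed} with slope $\beta$, with the same coefficients as in the relation. Likewise $Q_\beta$ is a combination of the functions $x^\kappa\rho_{|\kappa|}(\beta^\top x)$. All these functions are analytic and $\mu$ has a density, so the relation holds on all of $\RR^D$. Multiplying it by $T_{G_*}$ gives
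\[
\sum_\beta(T_0P_\beta-H_0Q_\beta)\,E_\beta+\sum_{\beta,j}w_j^*\big(P_\beta-h(\cdot,\eta_j^*)Q_\beta\big)\,E_\beta E_{\beta_j^*}=0 .
\]
For large $r$, all coefficients and exponents here lie in the field $\FF_r$ of Appendix~\ref{app:exp}. By Step~1 and Lemma~\ref{lem:exp}, the first sum vanishes on its own. That is, $P=g_0Q$, and so $(g_*-g_0)Q=0$. By (ii) and analyticity, $Q=0$, and hence $P=0$.

\textbf{Step 3 - Removing the gates.} Step~1 and Lemma~\ref{lem:exp}, applied to $P=0$, give $P_\beta=0$ for every $\beta$. Distinct points with the same slope have distinct values of $\eta$. Algebraic independence therefore makes every coefficient of the relation zero. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\textbf{Sufficiency.} We follow Appendix~\ref{app:main}. In Step~1, Lemma~\ref{lem:linear} and (a) give $G_\infty=G_*$. It remains to check that the limit point $u$ in Step~3 meets the constraints in (b).

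Put $W_j^n:=\sum_{i\in\cV_j}w_i^n$. The matrix $C_j^n-b_j^n(b_j^n)^\top/W_j^n$ is a positive multiple of the covariance matrix of a distribution on $|\cV_j|$ points. So it is positive semidefinite, of rank at most $|\cV_j|-1$. Since $u_n\to0$, it differs from $C_j^n$ by $o(\|u_n\|)$. Hence the matrix $C_j$ of $u$ has the same two properties. Every cell is non-empty, so $\sum_j\rank C_j\le\sum_j(|\cV_j|-1)\le L'-L$.

\textbf{Necessity.} Property (a) follows from \eqref{eq:main}, because $\cL(G,G_*)=0$ forces $G=G_*$. Suppose that some $u\ne0$ violates (b), and put $k_j:=1+\rank C_j$. Choose vectors $z_{j1},\dots,z_{jk_j}$ with
\[
\sum_iz_{ji}=0,\qquad \frac{w_j^*}{k_j}\sum_iz_{ji}z_{ji}^\top=C_j .
\]
A linear image of the vertices of a centered regular simplex will do. For small $t>0$, the measure
\[
G_t:=\sum_{j=1}^L\sum_{i=1}^{k_j}\frac{w_j^*+ta_j}{k_j}\,\delta_{\omega_j^*+tb_j/w_j^*+\sqrt t\,z_{ji}}
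\]
lies in $\cG$, and its tuple of local moments is $tu+\cO(t^2)$. By \eqref{eq:taylor}, $t^{-1}\int K\dd(G_t-G_*)\to\Lambda u=0$ almost everywhere. The bounds on $K$ and its derivatives make this convergence dominated. Since $T_{G_t}\ge\inf_{\mathcal X}T_0>0$, Lemma~\ref{lem:linear} gives $\normf{g_{G_t}-g_*}=o(t)$.

On the other hand, $\cL(G_t,G_*)\gtrsim t$. This is clear if some $a_j$ or $C_j$ is non-zero. Otherwise every cell has one atom and some $b_j$ is non-zero. So \eqref{eq:main} fails. \qed

\section{A Lemma on Exponentials}\label{app:exp}

For an integer $r\ge1$, let $\FF_r$ be the field of quotients of entire functions on $\CC^D$ that satisfy \eqref{eq:order} for some $C$. By Cauchy's estimates it is closed under partial derivatives. The lemma below is a variant of Borel's theorem on sums of exponentials \cite{borel1897}, proved by the classical device of differentiating a shortest relation.

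We use one consequence of Hadamard's factorization theorem \cite[Chapter~5]{stein2003}. If two non-zero entire functions on $\CC$ satisfy \eqref{eq:order} and have the same zeros with multiplicity, then their ratio is the exponential of a polynomial of degree at most $r$.

\begin{lemma}\label{lem:exp}
Let $f_1,\dots,f_k\in\FF_r$ be analytic on $\RR^D$, and suppose that $\sum_iA_ie^{f_i}=0$ with $A_i\in\FF_r$. Call $i$ and $j$ equivalent if $f_i-f_j$ is a polynomial of degree at most $r$. Then the sum over each equivalence class vanishes.
\end{lemma}

\begin{proof}
The exponential of a polynomial of degree at most $r$ lies in $\FF_r$, so each class can be merged into one term. It thus suffices to rule out a relation with pairwise inequivalent indices and non-zero terms $y_i=A_ie^{f_i}$. Take a shortest one. It has at least two terms.

Divide it by $y_1$, apply a partial derivative $\partial$, and multiply by $y_1$. The first term disappears, and each other term $y_1\,\partial(y_i/y_1)$ is an $\FF_r$-multiple of $e^{f_i}$. By minimality all these terms vanish. Hence $y_2/y_1$ is constant. With $f:=f_2-f_1$, we get $e^f=A/B$ for entire functions $A,B$ satisfying \eqref{eq:order}.

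Take $v\in\RR^D$ at which neither $B$ nor the denominator of $f$ vanishes. Then $t\mapsto f(tv)$ is meromorphic on $\CC$. It has no pole, since a pole would be an essential singularity of the meromorphic function $A(tv)/B(tv)$. So $A(tv)$ and $B(tv)$ have the same zeros, and Hadamard's theorem makes $f(tv)$ a polynomial in $t$ of degree at most $r$. Such $v$ are dense, so all Taylor terms of $f$ of degree above $r$ vanish. The indices $1$ and $2$ are then equivalent, a contradiction.
\end{proof}

\end{document}
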